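# Optimal Regret in Corrupted Partial Monitoring: Additive Corruption Terms and Superexponential Game Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-of-both-worlds algorithms for partial monitoring have logarithmic regret in stochastic environments and remain robust when outcomes are corrupted. Their bounds leave two questions open: whether the corruption level $C$ must be multiplied by a power of $\log T$, and how large the game-dependent constants must be. We determine the minimax regret as a joint function of the horizon $T$, the gap $\Delta$ and $C$, up to constants, in every finite game without duplicate actions. The games fall into five classes. In each learnable class, corruption adds a term of the order of the adversarial minimax regret at horizon $C/\Delta$, with no logarithm. One algorithm, which knows none of $T$, $\Delta$ and $C$, attains these rates and the adversarial minimax rate. Its analysis replaces the self-bounding technique by a drift inequality for a concave function of the potential. We also determine the worst-case growth of the constants. For globally observable games with $k\ge3$ actions, $d$ outcomes and $m$ symbols per action, the coefficient of $T^{2/3}$ is $\min\{k,d\}^{r/3}e^{O(r+\log k)}$, where $r=\min\{d-1,k(m-1)\}$.

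## 1 Introduction

**Table 1.** Regret bounds, with game-dependent constants omitted. Under corruption, the last column is added to the stochastic bound. The earlier bounds assume a non-degenerate game. Each of our bounds has a matching lower bound in every game of its class (Theorem 7).

| Games | Reference | Stochastic | Adversarial | Corruption term |
|---|---|---|---|---|
| Locally observable | Tsuchiya et al. (2024) | $\log T/\Delta$ | $\sqrt{T\log T}$ | $\sqrt{(C/\Delta)\log T}$ |
| – exploration-free | **Theorem 5** | $1/\Delta$ | $\sqrt T$ | $\sqrt{C/\Delta}$ |
| – easy | **Theorem 5** | $\log(2+T\Delta^2)/\Delta$ | $\sqrt T$ | $\sqrt{C/\Delta}$ |
| Globally observable | Tsuchiya et al. (2024) | $\log T/\Delta^2$ | $T^{2/3}\log^{1/3}T$ | $(C/\Delta)^{2/3}\log^{1/3}T$ |
| | Tsuchiya and Ito (2024) | $\log T/\Delta^2$ | $T^{2/3}$ | $(C/\Delta)^{2/3}\log^{1/3}(T\Delta/C)$ |
| – hard | **Theorem 5** | $\log(2+T\Delta^3)/\Delta^2$ | $T^{2/3}$ | $(C/\Delta)^{2/3}$ |

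A partial monitoring (PM) game consists of a known loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$, each row of which contains at most $m$ different symbols. In round $t$ the environment selects an outcome $x_t\in[d]$, which may depend on the past, while the learner selects an action $A_t\in[k]$. The learner pays $\mathcal L_{A_tx_t}$ and sees only $\Phi_{A_tx_t}$. Its regret is
$$\mathsf{Reg}_T=\max_{b\in[k]}\ \mathbb E\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{bx_t}).$$

Against an adversary, the minimax regret has order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019a). With i.i.d. outcomes, logarithmic regret is possible in both middle classes (Komiyama et al., 2015). Best-of-both-worlds (BOBW) algorithms aim for the two guarantees at once.

For PM, such algorithms were introduced by Tsuchiya et al. (2023). Tsuchiya et al. (2024) then obtained stochastic bounds $\mathcal R=O(\log T)$ through hybrid regularizers and a new analysis of exploration by optimization (ExO). Under corruption of level $C$, their bounds become $\mathcal R+\sqrt{C\mathcal R}$ in locally observable games and $\mathcal R+(C^2\mathcal R)^{1/3}$ in globally observable games.

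Two features of these bounds have had no matching lower bound. First, the corruption term grows with $T$. This comes from the self-bounding technique used to prove it. Second, the bounds for globally observable games contain the norm of a loss estimator, which is only known to be at most roughly $k^{d/2}$. Lattimore and Szepesvári (2019b, 2020a) conjectured that an exponential dependence on $d$ is unavoidable. Tsuchiya et al. (2024) close by asking how the regret depends on $k$, $d$ and $m$.

**Contributions of this paper.** Let $R^*(T,\Delta,C)$ be the minimax regret over stochastic environments with gap at least $\Delta$ and corruption at most $C$. For each game, uniformly over $T\ge1$, $C\ge0$ and all sufficiently small $\Delta$, we prove
$$
R^*(T,\Delta,C)\asymp
\begin{cases}
0&\text{trivial},\\[2pt]
\min\Big\{\sqrt T,\ \dfrac1\Delta+\sqrt{C/\Delta}\Big\}&\text{exploration-free},\\[6pt]
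\min\Big\{\sqrt T,\ \dfrac{\log(2+T\Delta^2)}\Delta+\sqrt{C/\Delta}\Big\}&\text{easy},\\[6pt]
\min\Big\{T^{2/3},\ \dfrac{\log(2+T\Delta^3)}{\Delta^2}+(C/\Delta)^{2/3}\Big\}&\text{hard},\\[4pt]
T&\text{hopeless}.
\end{cases}\tag{1}
$$
The classes are given in Definition 1, and degenerate games are included. The lower bounds hold for learners that know $(T,\Delta,C)$, whereas our algorithm knows only the game. Adaptation therefore costs only a constant factor.

The upper bound rests on two ideas. We restrict ExO from both sides, so that the probability of deviating from an action is neither too small nor too large. We then pass the potential of the algorithm through a time-dependent concave function before summing over rounds. This makes a unit of corruption less harmful the later it occurs.

Our second result concerns the constants (Theorem 9). In the worst hard game of a given size, the coefficients of $T^{2/3}$ and $(C/\Delta)^{2/3}$ are $\min\{k,d\}^{r/3}$, and that of $\log T/\Delta^2$ is $\min\{k,d\}^{r}$, each up to a factor $e^{O(r+\log k)}$. An analogous statement holds for degenerate easy games. This confirms the conjecture above and shows that the growth is superexponential. For example, with binary feedback and $k=d$, the worst-case regret is $d^{d/3+o(d)}T^{2/3}$ for large $T$.

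Appendix A discusses related work and the origins of the techniques.

## 2 Preliminaries

**Notation.** We write $\mathcal P_n$ for the probability simplex in $\mathbb R^n$, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-one vector, and $\ell_a$ for row $a$ of $\mathcal L$. For $v\in\mathbb R^d$ let $(S_av)(\sigma)=\sum_{x:\Phi_{ax}=\sigma}v_x$. The gap of action $a$ under $\nu\in\mathcal P_d$ is $\Delta_a(\nu)=\ell_a^\top\nu-\min_c\ell_c^\top\nu$.

The notation $f\lesssim g$ means $f\le Kk^Kg$ for an absolute constant $K$. In exploration-free games only, the hidden factor may also depend on $\mathcal L$.

### 2.1 Basic Concepts in Partial Monitoring

The cell of action $a$ is $\mathcal C_a=\{\nu:\Delta_a(\nu)=0\}$. The action is *Pareto optimal* if its cell has dimension $d-1$, and *degenerate* if its cell is nonempty and of lower dimension. A game is degenerate if it has such an action. Let $\Pi$ be the set of Pareto optimal actions. Their cells cover $\mathcal P_d$, so the maximum defining $\mathsf{Reg}_T$ is attained in $\Pi$. Our only standing assumption is that no action in $\Pi$ shares its loss vector with another action.

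Two actions $a,b\in\Pi$ are *neighbors* if $\mathcal C_a\cap\mathcal C_b$ has dimension $d-2$. In that case we put $N_{ab}=\{c:\mathcal C_a\cap\mathcal C_b\subseteq\mathcal C_c\}$. An *estimation function* for $(a,b)$ is a map $w:[k]\times\Sigma\to\mathbb R$ with
$$\sum_{c}w(c,\Phi_{cx})=\mathcal L_{bx}-\mathcal L_{ax}\qquad\text{for all }x.$$

**Definition 1.** A game is *globally observable* if every pair of neighbors has an estimation function. It is *locally observable* if this function can be supported on the actions in $N_{ab}$. The game is *trivial* if $|\Pi|=1$. A nontrivial game is

- *exploration-free* if, for every ordered pair $(a,b)$ of neighbors, $\mathcal L_{bx}-\mathcal L_{ax}$ is a function of $\Phi_{ax}$;
- *easy* if it is locally observable but not exploration-free;
- *hard* if it is globally but not locally observable;
- *hopeless* otherwise.

This splits the usual easy class in two. Full-information games are exploration-free, while bandits are easy.

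Throughout, $\Lambda\ge1$ is a number such that every pair of neighbors has an estimation function with $\|w\|_\infty\le\Lambda$, supported on $N_{ab}$ if the game is locally observable. In non-degenerate locally observable games one may take $\Lambda=m$ (Lattimore and Szepesvári, 2020a).

**Lemma 2.** (a) For every $\nu\in\mathcal P_d$ there is $a_0\in\Pi$ with the following property. Each $b\in\Pi$ is joined to $a_0$ by a simple path of neighbors, all of whose edges $(a,a')$ satisfy
$$N_{aa'}\subseteq\mathcal A_b(\nu):=\{c:\ell_c^\top\nu\le\ell_b^\top\nu\}.$$
(b) For $h\in\Pi$, we have $\mathcal C_h=\{\nu\in\mathcal P_d:(\ell_c-\ell_h)^\top\nu\ge0\text{ for all neighbors }c\text{ of }h\}$.

### 2.2 Stochastic Environments with Adversarial Corruptions

We use the model of Tsuchiya et al. (2024). Outcomes $x_t'$ are drawn i.i.d. from $\nu$. The adversary, who does not see $A_t$, replaces $x'_t$ by $x_t$. We call this a $(\Delta,C)$-*environment* if
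$$\Delta_a(\nu)\ge\Delta\ \text{ for all }a\text{ other than one action }a^*,\qquad \mathbb E\sum_{t=1}^T\|\mathcal Le_{x_t}-\mathcal Le_{x_t'}\|_\infty\le C.$$
The quantity $R^*(T,\Delta,C)$ is the infimum over algorithms of the supremum of $\mathsf{Reg}_T$ over these environments.

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds, and let $p_t$ be the conditional law of $A_t$. Put $\mathsf r_t(b)=\mathbb E_t[\mathcal L_{A_tx_t}-\mathcal L_{bx_t}]$ and $c_t=2\mathbb E_t\|\mathcal Le_{x_t}-\mathcal Le_{x'_t}\|_\infty$. Our upper bound uses only the consequences
$$\mathsf r_t(a^*)\ge(\Delta-c_t)(1-p_{ta^*}),\qquad \mathbb E\sum_tc_t\le2C.\tag{2}$$

### 2.3 Follow the Regularized Leader

Fix $\theta\in\{1/2,2/3\}$, and let $\mathcal P_\Pi$ be the set of distributions on $\Pi$. For $\beta>0$ and $Y\in\mathbb R^\Pi$, define
$$\Psi(q)=\sum_{b\in\Pi}q_b^\theta-1\ge0,\qquad V_\beta(Y)=\max_{q\in\mathcal P_\Pi}\{\beta\Psi(q)-\langle Y,q\rangle\}.$$
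The maximizer $q$ has full support. It is the output of follow-the-regularized-leader (FTRL) with Tsallis entropy and cumulative loss estimate $Y$. The associated *stability* is the convex function
$$\mathcal S(y)=V_\beta(Y+y)-V_\beta(Y)+\langle q,y\rangle.$$

**Lemma 3.** Let $h$ be an action that maximizes $q_h$.

(a) We have $(1-q_h)^\theta\le5\Psi(q)$, and $\Psi(q)\le k(1-q_b)^\theta$ for every $b\in\Pi$.

(b) For every $b\in\Pi$, we have $V_\beta(Y)+Y_b=\beta\big[(1-\theta)\Psi(q)+\theta(q_b^{\theta-1}-1)\big]$.

(c) If $q_b^{1-\theta}|y_b-y_h|\le\beta/26$ for all $b$, then $\mathcal S(y)\le\frac7\beta\sum_{b\ne h}q_b^{2-\theta}(y_b-y_h)^2$.

Lemmas 2 and 3 are variants of standard facts and are proved in Appendix B.

## 3 Exploration by Optimization

### 3.1 The Optimization Problem

ExO selects a sampling distribution $p\in\mathcal P_k$ and a map $G:[k]\times\Sigma\to\mathbb R^\Pi$, where $G(a,\cdot)=0$ whenever $p_a=0$. We use the objective that permits biased estimators (Lattimore and Szepesvári, 2020a; Lattimore and György, 2021):
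$$
\Omega(p,G)=\max_{b\in\Pi,\,x\in[d]}\Big[(p-q)^\top\mathcal Le_x+\Big\langle q-e_b,\ \mathcal Le_x-\sum_aG(a,\Phi_{ax})\Big\rangle+\sum_{a:p_a>0}p_a\,\mathcal S\Big(\frac{G(a,\Phi_{ax})}{p_a}\Big)\Big].\tag{3}
$$
The three parts are the transformation, bias and stability terms. The objective is jointly convex in $(p,G)$.

### 3.2 A Two-Sided Feasible Region

Tsuchiya et al. (2024) require $p\ge q/2$, so that weight placed on bad actions by $q$ shows up in the regret. We also need a bound in the other direction, because by (2) corruption acts in proportion to $1-p_{a^*}$. We therefore optimize over the convex set
$$\mathcal Q(q)=\Big\{p\in\mathcal P_k:\ \tfrac14(1-q_b)\le1-p_b\le2(1-q_b)^{1-\theta}\ \text{ for all }b\in\Pi\Big\}.$$

The parameters depend on the class of the game as follows.

| Class | $\alpha$ | $\theta$ | $\iota$ |
|---|---|---|---|
| exploration-free | $1/2$ | $2/3$ | $0$ |
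| easy | $1/2$ | $1/2$ | $0$ |
| hard | $2/3$ | $2/3$ | $1$ |

For real $t>0$ put
$$\beta_t=\Lambda^{2-2\alpha}t^\alpha,\qquad\varepsilon_t=\beta_t/t,$$
and let $\beta_0=0$ and $t_0=\lceil(208k^2\Lambda)^2\rceil$.

**Lemma 4.** Let $t\ge t_0$, $\beta=\beta_t$ and $Y\in\mathbb R^\Pi$. Then
$$\inf_{p\in\mathcal Q(q),\,G}\Omega(p,G)\lesssim\varepsilon_t\Psi(q)+\iota/t.$$

The proof is in Appendix C. In locally observable games it uses a water transfer that moves only $\min\{q_b,1-q_b\}/2$ of the mass of each action $b$. A small amount of forced exploration, which vanishes at the vertices of the simplex, takes the place of the log-barrier. In exploration-free games it uses an optimistically biased estimator built from the feedback of the leading action alone.

## 4 Regret Upper Bounds

### 4.1 Proposed Algorithm

**Algorithm 1.** Play arbitrarily for $t_0$ rounds and set $Y_{t_0+1}=0$. In each round $t>t_0$:

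1. Let $q_t$ attain the maximum in $V_{\beta_t}(Y_t)$.
2. Minimize (3) over $p\in\mathcal Q(q_t)$ and $G$, to accuracy $\varepsilon_t\Psi(q_t)$. Call the result $(p_t,G_t)$.
3. Draw $A_t\sim p_t$ and set $Y_{t+1}=Y_t+G_t(A_t,\Phi_{A_tx_t})/p_{tA_t}$.

### 4.2 Regret Bounds and Analysis

Let $\omega=\alpha/(1-\alpha)\in\{1,2\}$ and $D=\Lambda^2/\Delta^\omega$. Define
$$\mathcal R_\alpha(T,\Delta,C;\Lambda)=\min\Big\{T,\ \ \beta_T,\ \ D\log\Big(2+\frac{T\Delta}D\Big)+\beta_{C/\Delta}\Big\}.$$

**Theorem 5.** In every exploration-free, easy or hard game, Algorithm 1 satisfies $\mathsf{Reg}_T\lesssim\beta_T$ against every adversary. In every $(\Delta,C)$-environment it also satisfies
$$\mathsf{Reg}_T\lesssim\begin{cases}\mathcal R_\alpha(T,\Delta,C;\Lambda)&\text{in easy and hard games},\\ D+\beta_{C/\Delta}&\text{in exploration-free games}.\end{cases}$$

The key is the following lemma, which does not refer to PM. Condition (b) is the one-round inequality that the self-bounding technique sums directly. We instead multiply it by a slope that depends on the current potential.

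**Lemma 6 (concave self-bounding).** Let $1/2\le\alpha\le\theta\le2/3$, $B\ge1$ and $\Delta>0$. Let $U_t\ge0$, $\chi_t\ge0$ and $z_t\in(0,1]$ be integrable and determined by the first $t-1$ rounds, and let $\delta_t\ge0$ be deterministic. Suppose that for $\tau\le t\le T$,

(a) $z_t^\theta/B\le\min\{1,U_t/\beta_t\}\le Bz_t^\theta$;

(b) $\mathbb E_tU_{t+1}\le U_t-\Delta z_t/B+B\varepsilon_tz_t^\theta+\chi_tz_t^{1-\theta}+\delta_t$.

Then, with $\eta_t=\varepsilon_t(\varepsilon_t/\Delta)^{\theta/(1-\theta)}$ and all sums taken over $\tau\le t\le T$,
$$\mathbb E\sum\varepsilon_tz_t^\theta\le16B^7\Big(\beta_\tau+\frac{\varepsilon_\tau}\Delta\,\mathbb E\Big[U_\tau+\sum\chi_t\Big]+\sum(\eta_t+\delta_t)\Big).$$

*Proof.* Define $g_t(u)=\int_0^us_t(v)\,dv$, where
$$s_t(v)=\min\Big\{1,\ \frac{\varepsilon_t}\Delta\max\big\{1,(\beta_t/v)^{(1-\theta)/\theta}\big\}\Big\}.$$
The slope is nonincreasing in $v$, so $g_t$ is concave. The slope is also nonincreasing in $t$, because both $\varepsilon_t$ and $\varepsilon_t\beta_t^{(1-\theta)/\theta}\propto t^{\alpha/\theta-1}$ are. Hence $g_{t+1}\le g_t$.

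Write $s=s_t(U_t)\le1$. The tangent inequality for $g_t$ and condition (b) give
$$\mathbb E_tg_{t+1}(U_{t+1})\le g_t(U_t)-X_t+s\chi_tz_t^{1-\theta}+\delta_t,\qquad X_t=s\big(\Delta z_t/B-B\varepsilon_tz_t^\theta\big).\tag{4}$$
Put $y=\varepsilon_tz_t^{\theta-1}/\Delta$. Condition (a) and $(1-\theta)/\theta\le1$ imply $\min\{1,y/B\}\le s\le By$. The corruption term in (4) is therefore at most $B\chi_t\varepsilon_t/\Delta\le B\chi_t\varepsilon_\tau/\Delta$.

We bound $X_t$ in two cases.

- If $y\le1/(2B^2)$, then $X_t\ge(y/B)\cdot\Delta z_t/(2B)=\varepsilon_tz_t^\theta/(2B^2)$.
- Otherwise $z_t^{1-\theta}<2B^2\varepsilon_t/\Delta$. Since $\theta/(1-\theta)\le2$, this gives $\varepsilon_tz_t^\theta\le4B^4\eta_t$. Also $X_t\ge-B\varepsilon_tz_t^\theta$.

In both cases $X_t\ge\varepsilon_tz_t^\theta/(2B^2)-8B^5\eta_t$. The claim follows by summing (4) and using $g_{T+1}\ge0$ and $g_\tau(u)\le\beta_\tau+\varepsilon_\tau u/\Delta$. ∎

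*Proof of Theorem 5.*

**Step 1. A one-round inequality.** For $b\in\Pi$ and $t>t_0$, let
$$U_t(b)=V_{\beta_{t-1}}(Y_t)+Y_{tb},\qquad\bar U_t(b)=V_{\beta_t}(Y_t)+Y_{tb}.$$
Evaluate the objective of $V_{\beta_{t-1}}$ at $e_b$ and at $q_t$. Since $0\le\beta_t-\beta_{t-1}\le\varepsilon_t$, we get
$$0\le U_t(b)\le\bar U_t(b)\le U_t(b)+\varepsilon_t\Psi(q_t).\tag{5}$$
By the definition of $\mathcal S$, the conditional expectation of the bracket in (3) at $(b,x_t)$ equals $\mathsf r_t(b)+\mathbb E_tU_{t+1}(b)-\bar U_t(b)$. Lemma 4 and (5) thus give some $M\lesssim1$ with
$$\mathsf r_t(b)+\mathbb E_tU_{t+1}(b)-U_t(b)\le Mu_t,\qquad u_t=\varepsilon_t\Psi(q_t)+\iota/t.\tag{6}$$

**Step 2. The adversarial bound.** Summing (6) gives, for $n\ge t_0$,
$$\mathbb E\Big[\sum_{t_0<t\le n}\mathsf r_t(b)+U_{n+1}(b)\Big]\le k\beta_{t_0}+M\,\mathbb E\sum_{t_0<t\le n}u_t.\tag{7}$$
We have $u_t\le(k+1)\varepsilon_t$ and $\sum_{t\le n}\varepsilon_t\le2\beta_n$, so the right side is $\lesssim\beta_n$. The initial rounds are covered by $t\lesssim\beta_t$ for $t\le t_0$. This proves $\mathsf{Reg}_T\lesssim\beta_T$.

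**Step 3. The conditions of Lemma 6.** In a $(\Delta,C)$-environment we have $a^*\in\Pi$. Put $U_t=U_t(a^*)$, $\bar U_t=\bar U_t(a^*)$ and $z_t=1-q_{ta^*}$. Lemma 3(b) gives $\bar U_t\ge\beta_t\Psi(q_t)/3$. Since $t\ge6$, inequality (5) yields $\bar U_t/2\le U_t\le\bar U_t$.

Suppose that $z_t\le1/2$. Then $a^*$ has the largest weight, and
$$q_{ta^*}^{\theta-1}-1\le2(q_{ta^*}^\theta-q_{ta^*})\le2\Psi(q_t).$$
Lemma 3 gives $z_t^\theta/30\le U_t/\beta_t\le2kz_t^\theta$. If instead $z_t>1/2$, Lemma 3(b) gives $U_t/\beta_t\ge\theta(2^{1-\theta}-1)/2\ge1/16$. Thus condition (a) holds for any $B\ge30k$.

By (2) and $p_t\in\mathcal Q(q_t)$,
$$\mathsf r_t(a^*)\ge\Delta z_t/4-2c_tz_t^{1-\theta}.$$
Together with (6) and $\Psi(q_t)\le kz_t^\theta$, this gives condition (b) with $B\lesssim1$, $\chi_t=2c_t$ and $\delta_t=M\iota/t$.

**Step 4. Choosing the starting time.** Let $\tau_0=D/\Delta\ge\Lambda^2$, so that $\beta_{\tau_0}=D$ and $\varepsilon_{\tau_0}=\Delta$. Take $\tau=t_0+\lceil\tau_0+C/\Delta\rceil$. Then
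$$\beta_\tau\lesssim D+\beta_{C/\Delta},\qquad\varepsilon_\tau\le\Delta,\qquad\varepsilon_\tau C/\Delta\le\beta_\tau.$$
If $T<\tau$, Step 2 suffices. Otherwise, (7) and $\mathsf r_t(a^*)\ge-c_t$ give $\mathbb EU_\tau\lesssim\beta_\tau+C$. Lemma 6 now yields
$$\mathbb E\sum_{t_0<t\le T}u_t\lesssim\beta_\tau+\sum_{t=\tau}^T\Big(\eta_t+\frac\iota t\Big),\qquad\eta_t=\Delta\Big(\frac{\tau_0}t\Big)^{\frac{1-\alpha}{1-\theta}}.$$
The right side of (7) does not depend on $b$, so this bounds the regret against every comparator.

In easy and hard games, $\eta_t=D/t\ge1/t$, and the last sum is $O(D\log(2+T/\tau_0))$. In exploration-free games, $\iota=0$ and $\eta_t=\Delta(\tau_0/t)^{3/2}$, so the sum is $O(D)$. Finally, $\mathsf{Reg}_T\le T$ always holds. ∎

## 5 Regret Lower Bounds

**Theorem 7.** For every game there is $\Delta_0>0$ such that (1) holds for all $T\ge1$, $C\ge0$ and $0<\Delta\le\Delta_0$, with constants that depend only on the game.

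The upper bounds follow from Theorem 5. For the lower bounds we use a two-point argument. We state it with explicit constants so that it also serves in Section 6.

**Lemma 8.** Let $\alpha\in\{1/2,2/3\}$, $\Lambda\ge1$ and $\kappa\in(0,1]$. Let $a\ne b$ be actions, and let $\nu_s=\nu_0+sv\in\mathcal P_d$ for $|s|\le1$. Suppose that for all $s\in(0,1]$:

(i) every action other than $a$ has gap at least $\kappa s$ under $\nu_s$, and every action other than $b$ has gap at least $\kappa s$ under $\nu_{-s}$;

(ii) $\mathrm{KL}(S_c\nu_s\,\|\,S_c\nu_{-s})\le s^\omega\Delta_c(\nu_s)/\Lambda^2$ for every action $c$.

Then $R^*(T,\Delta,C)\ge K^{-1}\kappa^4\,\mathcal R_\alpha(T,\Delta,C;\Lambda)$ for all $T$, $C$ and $\Delta\le\kappa$, where $K$ is an absolute constant.

Both results are proved in Appendix D.

**Remark 1.** The self-bounding technique uses the environment only through $\mathsf{Reg}_T\ge\Delta Q-C$, where $Q$ is the expected number of rounds with $A_t\ne a^*$. This inequality alone cannot yield Theorem 5.

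To see this, take an easy or hard game and the uncorrupted environments $\nu_{\pm s}$ of Appendix D, with $s=T^{-1/4}$. An algorithm with optimal stochastic regret has $Q=O(s^{-1-\omega}\log T)$ in both. The inequality therefore holds with $C/\Delta=O(s^{-1-\omega}\log T)$. Yet by (10) below, one of the two environments forces regret of order $s^{-\omega}\log T$. This is at least of order $(C/\Delta)^\alpha(\log T)^{1-\alpha}$.

## 6 Dependence on the Size of the Game

Fix $k\ge3$ and $d,m\ge2$, and put
$$r=\min\{d-1,\ k(m-1)\},\qquad\bar k=\min\{k,d\}.$$
A game has *size* $(k,d,m)$ if it has $k$ actions, at most $d$ outcomes and at most $m$ symbols per action.

**Theorem 9.** There are numbers $\Lambda_-,\Lambda_+\ge1$, depending only on $(k,d,m)$, that satisfy
$$\log\Lambda_\pm=\frac r2\log\bar k+O(r),\qquad\log(2\Lambda_\pm)=\Theta(r\log\bar k)$$
and have the following properties.

(a) In every easy or hard game of this size, Theorem 5 applies with $\Lambda=\Lambda_+$.

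(b) There are a non-degenerate hard game and a degenerate easy game of this size in which
$$R^*(T,\Delta,C)\ge K^{-1}r^{-4}\,\mathcal R_\alpha(T,\Delta,C;\Lambda_-)$$
for all $T$, $C$ and $\Delta\le1/(128(r+1))$. Here $K$ is an absolute constant.

Consequently, the worst-case coefficients are as follows, up to factors $e^{O(r+\log k)}$.

| Class | Stochastic | Adversarial | Corruption term |
|---|---|---|---|
| easy | $\bar k^{\,r}\log T/\Delta$ | $\bar k^{\,r/2}\sqrt T$ | $\bar k^{\,r/2}\sqrt{C/\Delta}$ |
| hard | $\bar k^{\,r}\log T/\Delta^2$ | $\bar k^{\,r/3}T^{2/3}$ | $\bar k^{\,r/3}(C/\Delta)^{2/3}$ |

Three actions already force exponential growth in $\min\{d,m\}$. The first row also shows that non-degeneracy is essential for the polynomial bounds of Lattimore and Szepesvári (2020a) and Tsuchiya et al. (2024).

Part (b) rests on feedback matrices that identify the outcome distribution but are almost blind in one direction.

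**Lemma 10.** For some $\Lambda_-$ of the order stated in Theorem 9, there are a feedback matrix of size $(k,d,m)$ with $d'\le r+1$ outcomes and a vector $v\in\mathbb R^{d'}$ such that:

- the indicator vectors of the sets $\{x:\Phi_{ax}=\sigma\}$ span $\mathbb R^{d'}$;
- $\mathbf 1^\top v=0$ and $\|v\|_\infty=1$;
- $S_av=0$ for $a\ne3$, and $\|S_3v\|_1\le2/\Lambda_-$.

The construction chains ill-conditioned binary matrices of Alon and Vu (1997). Their amplification factors multiply, while each matrix costs only one new symbol per action. The proofs are in Appendix E.

## 7 Concluding Remarks

In learnable PM games, the optimal regret under corruption is, up to constants, the stochastic minimax regret plus the adversarial minimax regret at horizon $\min\{T,C/\Delta\}$. One algorithm attains it for all parameter values. The game-dependent constants can be superexponential, and Theorem 9 identifies the leading term of their logarithm.

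Several finer questions remain. We have not optimized polynomial factors of $k$, which are smaller in Tsuchiya and Ito (2024). In particular, we do not determine the best polynomial in $k$ and $m$ for non-degenerate locally observable games. The $O(r)$ term in Theorem 9 is also undetermined, and our gap-dependent bounds assume a unique optimal action.

## Appendix A. Additional Related Work

**Corruption.** Corrupted stochastic bandits were introduced by Lykouris et al. (2018). Zimmert and Seldin (2021) obtained a square-root corruption term by self-bounding, and Masoudian and Seldin (2021) reduced the argument of its logarithm. Ito (2021) proved tight bounds under full information and a bandit lower bound without the logarithm. Our lower bound, like that one, spends the corruption on an initial segment.

**Algorithm design.** Restricting the feasible region of ExO is due to Tsuchiya et al. (2023, 2024). Water transfer is due to Lattimore and Szepesvári (2019b), and its use inside a minimax argument to Lattimore and Szepesvári (2020a). Forced exploration that depends on the FTRL output appears in Tsuchiya et al. (2024) and Tsuchiya and Ito (2024). Dann et al. (2023) use the Tsallis exponent $2/3$ for problems with regret $T^{2/3}$.

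**Drift arguments.** Applying a concave function to a drift inequality is a classical device for Markov chains (Jarner and Roberts, 2002). Zhan et al. (2026) study the behavior of Tsallis-INF beyond its regret in uncorrupted bandits. Lemma 6 uses a time-dependent transform designed to discount corruption.

**Size of estimators.** Upper bounds of order roughly $k^{d/2}$ on estimation functions appear in Lattimore and Szepesvári (2019b) and in Chapter 37 of their book (2020b). An exercise in that chapter concerns exponentially large estimation functions. The matrices of Alon and Vu (1997) build on Håstad (1994).

## Appendix B. Common Analysis

*Proof of Lemma 2.* (a) Pick $u_0$ in the interior of a Pareto cell $\mathcal C_{a_0}$, so close to $\nu$ that $\ell_c^\top\nu>\ell_b^\top\nu$ implies $\ell_c^\top u_0>\ell_b^\top u_0$ for all $b,c$.

For almost every interior point $u_1$ of $\mathcal C_b$, the segment $[u_0,u_1]$ avoids all intersections of Pareto cells that have dimension at most $d-3$. It therefore runs through distinct Pareto cells from $a_0$ to $b$, and consecutive cells belong to neighbors.

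Let $(a,a')$ be such a pair and let $c\in N_{aa'}$. Then $c$ is optimal at the crossing point $u\ne u_1$. Hence $(\ell_c-\ell_b)^\top u\le0\le(\ell_c-\ell_b)^\top u_1$. This forces $(\ell_c-\ell_b)^\top u_0\le0$, so $c\in\mathcal A_b(\nu)$.

(b) The stated polytope contains $\mathcal C_h$. If it were larger, the difference would have nonempty interior. A generic segment from the interior of $\mathcal C_h$ to that difference leaves $\mathcal C_h$ into the cell of a neighbor $c$. Then $\ell_c-\ell_h$ is negative at the endpoint, a contradiction. ∎

*Proof of Lemma 3.* (a) For $b\ne h$ we have $q_b\le1/2$, so $q_b^\theta-q_b\ge q_b^\theta/5$. Thus $5\Psi(q)\ge\sum_{b\ne h}q_b^\theta\ge(1-q_h)^\theta$. For any $b$, we also have $\Psi(q)\le\sum_{c\ne b}q_c^\theta\le k(1-q_b)^\theta$.

(b) By optimality of $q$, the number $Y_b-\beta\theta q_b^{\theta-1}$ does not depend on $b$. Substitute this into $\beta\Psi(q)-\langle Y,q\rangle+Y_b$.

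(c) The function $\mathcal S$ is unchanged by adding a constant to $y$, so assume $y_h=0$. Let $J(u,q_b)$ be the Bregman divergence of $u\mapsto-u^\theta$. Optimality of $q$ gives
$$\mathcal S(y)\le\sum_b\sup_{u\ge0}\{(q_b-u)y_b-\beta J(u,q_b)\}.$$
On $(0,2q_b]$ the second derivative of $-u^\theta$ is at least $q_b^{\theta-2}/13$. There $J(u,q_b)\ge q_b^{\theta-2}(u-q_b)^2/26$, so the expression in braces is at most $7q_b^{2-\theta}y_b^2/\beta$. For $u>2q_b$, convexity gives $J(u,q_b)\ge q_b^{\theta-1}(u-q_b)/26$, so the expression is nonpositive. ∎

## Appendix C. Deferred Proof for Exploration by Optimization (Lemma 4)

Let $h$ maximize $q_h$ and put $z=1-q_h$. Since $t\ge t_0$, we have $\beta\ge208k^2\Lambda^2$. By Lemma 3(a), it suffices to bound the optimal value by $\varepsilon_tz^\theta+\iota/t$, up to the factor hidden in $\lesssim$.

**Step 1. A family of feasible points.** Given a path of neighbors from a common root to each $b\in\Pi$, let $G(\cdot,\cdot)_b$ be the sum of the estimation functions along that path. The bias term in (3) then vanishes, and $|G_b-G_h|\le2k\Lambda$.

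Consider $p=(1-\gamma)\bar p+\gamma\mathbf 1/k$, where $\bar p\in\mathcal P_k$ and
$$\bar p\ge q/2,\qquad1-\bar p_h\le\tfrac32z,\qquad\gamma_0:=\frac{52k^2\Lambda z^{1-\theta}}\beta\le\gamma\le\frac{z^{1-\theta}}2.$$
Then $p\ge q/4$, which gives the lower constraints in $\mathcal Q(q)$. The upper constraint holds for $h$ because $1-p_h\le3z/2+\gamma$. It is vacuous for $b\ne h$, since $1-q_b\ge1/2$. Hence $p\in\mathcal Q(q)$.

Moreover, $q_b^{1-\theta}|G_b-G_h|/p_a\le2k^2\Lambda z^{1-\theta}/\gamma\le\beta/26$. By Lemma 3(c), for every outcome $x$ the stability term is at most
$$\frac7\beta\sum_{b\ne h}q_b^{2-\theta}\sum_a\frac{\big(G(a,\Phi_{ax})_b-G(a,\Phi_{ax})_h\big)^2}{p_a}.\tag{8}$$

**Step 2. Hard games.** Take $\bar p=q$ and $\gamma=\gamma_0+\Lambda z^{2/3}/\sqrt\beta$, which is at most $z^{1/3}/2$. The transformation term is at most $\gamma$. Expression (8) is at most
$$\frac{28k^4\Lambda^2z^{4/3}}{\beta\gamma}\le\frac{28k^4\Lambda z^{2/3}}{\sqrt\beta}.$$
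Here $\Lambda/\sqrt\beta=\varepsilon_t$ and $\Lambda\beta^{-3/2}=1/t$. The arithmetic–geometric mean inequality gives $\Lambda z^{1/3}/\beta\le\varepsilon_tz^{2/3}+1/t$, which bounds $\gamma_0$. This proves the claim for hard games.

**Step 3. Locally observable games.** Restrict $G$ to the convex set of maps with zero bias term. The objective is then a maximum of $d$ convex functions. By the minimax theorem, it suffices to bound their $\nu$-average for each $\nu\in\mathcal P_d$, with $(p,G)$ allowed to depend on $\nu$.

Use the paths of Lemma 2(a), so that $G_b$ is supported on $\mathcal A_b=\mathcal A_b(\nu)$. Let $\pi_b=\min\{q_b,1-q_b\}/2$, and take
$$\bar p=q+\sum_{b\in\Pi}\pi_b\big(\mathrm{Unif}(\mathcal A_b)-e_b\big),\qquad\gamma=\gamma_0.$$
The conditions of Step 1 hold. Mass moves only to actions with no larger expected loss under $\nu$, so $(p-q)^\top\mathcal L\nu\le\gamma$.

For $b\ne h$, both $\pi_b$ and $\pi_h$ are at least $q_b/2$. Hence $p_a\ge q_b/(4k)$ on $\mathcal A_b\cup\mathcal A_h$, which contains the support of $G_b-G_h$. So (8) is at most $112k^4\Lambda^2\beta^{-1}\sum_{b\ne h}q_b^{1-\theta}$. Since $\Lambda^2/\beta=\varepsilon_t$, we obtain
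$$\inf_{p\in\mathcal Q(q),\,G}\Omega(p,G)\lesssim\varepsilon_tz^{1-\theta}.\tag{9}$$
For easy games $\theta=1/2$, and this is the claim.

**Step 4. Exploration-free games.** Now $\theta=2/3$. By Lemma 2(b) and Farkas' lemma, each $b\in\Pi\setminus\{h\}$ has coefficients $\lambda_{bc}\ge0$, indexed by the neighbors $c$ of $h$, such that coordinatewise
$$\ell_b-\ell_h\ge\sum_c\lambda_{bc}(\ell_c-\ell_h).$$
At an interior point $\nu$ of $\mathcal C_b$ we have $(\ell_b-\ell_h)^\top\nu<0$ and $\ell_c^\top\nu\ge\ell_b^\top\nu$. Hence $\sum_c\lambda_{bc}\ge1$. Let $\lambda$ be the largest of these sums over all $h$ and $b$. It depends only on $\mathcal L$.

If $z^{1/3}>1/(2\lambda)$, then $z^{1/3}\le2\lambda z^{2/3}$ and (9) suffices. Otherwise take
$$p=e_h+\sum_{b\ne h}q_b\sum_c\lambda_{bc}(e_c-e_h),\qquad G(h,\Phi_{hx})_b=\sum_c\lambda_{bc}(\mathcal L_{cx}-\mathcal L_{hx})\quad(b\ne h),$$
with all other entries of $G$ equal to zero. The map $G$ is well defined because the game is exploration-free. We have $z\le1-p_h\le\lambda z\le z^{1/3}/2$, so $p_h\ge1/2$ and $p\in\mathcal Q(q)$.

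By construction, $p^\top\mathcal Le_x=\mathcal L_{hx}+\langle q,G(h,\Phi_{hx})\rangle$. The transformation and bias terms therefore add up to
$$\mathcal L_{hx}-\mathcal L_{bx}+G(h,\Phi_{hx})_b\le0.$$
Finally, $q_b^{1/3}|G_b|/p_h\le2\lambda z^{1/3}\le1$, so Lemma 3(c) applies. It bounds the stability term by $14\lambda^2z^{4/3}/\beta\le4\varepsilon_tz^{2/3}$. ∎

## Appendix D. Deferred Proofs for the Lower Bounds

In this appendix, $f\succeq g$ means $f\ge g/K$ for an absolute constant $K$.

*Proof of Lemma 8.*

**Step 1. Testing.** Fix an algorithm, $n\le T$ and $s\in(0,1]$. Let $R$ be the larger of its regrets over the first $n$ rounds under $\nu_s$ and $\nu_{-s}$. Let $I$ be the KL divergence between the two laws of the observed history.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Apply it to the event that $a$ is played fewer than $n/2$ times. With (i), this gives $R\ge\kappa sn\,e^{-I}/8$.

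The chain rule and (ii) give $I\le y:=s^\omega R/\Lambda^2$. Hence $e^{2y}-1\ge ye^y\ge\kappa s^{1+\omega}n/(8\Lambda^2)$. By concavity of the logarithm,
$$R\ge\frac{\kappa\Lambda^2}{16s^\omega}\log\Big(1+\frac{s^{1+\omega}n}{\Lambda^2}\Big).\tag{10}$$
At $s=s_n:=\min\{1,(\Lambda^2/n)^{1-\alpha}\}$, this gives $R\succeq\kappa\min\{n,\beta_n\}$.

**Step 2. Admissible environments.** Put $s_*=\Delta/\kappa\le1$. If $s\ge s_*$, then $\nu_{\pm s}$ are $(\Delta,0)$-environments.

If $s<s_*$ and $n\le C/s_*$, start from $\nu_{\pm s_*}$ and use a maximal coupling to turn the first $n$ outcomes into samples from $\nu_{\pm s}$. Since $\|v\|_1\le1$, each outcome changes with probability at most $s_*$. The corruption is therefore at most $C$.

In both cases the same action is optimal in every round, so later rounds add nonnegative regret. Thus $R^*\ge R$ whenever $s\ge s_*$ or $n\le C/s_*$.

**Step 3. Combining the bounds.** If $s_T\ge s_*$, then $R^*\succeq\kappa\min\{T,\beta_T\}$ and we are done. Otherwise $s_*^{1+\omega}T/\Lambda^2\ge\max\{1,T\Delta/D\}$, and (10) with $(s,n)=(s_*,T)$ gives
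$$R^*\succeq\kappa^3D\log(2+T\Delta/D).$$
If $C/s_*\le2\Lambda^2$, then $\beta_{C/\Delta}\le2D/\kappa$, and this bound suffices. Otherwise take $n=\min\{T,\lfloor C/s_*\rfloor\}$ and $s=s_n$. Either $n=T$, and we conclude as before, or $n\ge\kappa C/(2\Delta)\ge\Lambda^2$. In the latter case $R^*\succeq\kappa\beta_n\succeq\kappa^2\beta_{C/\Delta}$. ∎

*Proof of Theorem 7.* In a trivial game one action is always optimal. The remaining upper bounds follow from Theorem 5 and $\mathsf{Reg}_T\le T$.

For the lower bounds, let $a,b$ be neighbors, and let $\nu_0$ lie in the relative interior of $\mathcal C_a\cap\mathcal C_b$. The optimal actions at $\nu_0$ are exactly those in $N_{ab}$. Every linear form that vanishes on $\mathcal C_a\cap\mathcal C_b$ is a multiple of $\ell_b-\ell_a$. This has two consequences.

- The distribution $\nu_0$ has full support. Otherwise $\ell_b-\ell_a$ would be a multiple of some $e_x$, and $a,b$ could not both be Pareto optimal.
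- Each $c\in N_{ab}\setminus\{a,b\}$ has $\ell_c=\ell_a+\mu(\ell_b-\ell_a)$. Here $0<\mu<1$, since $a$ and $b$ are Pareto optimal and have no duplicates.

Hence any sufficiently small $v$ with $\mathbf 1^\top v=0$ and $(\ell_b-\ell_a)^\top v>0$ satisfies condition (i) of Lemma 8 for some $\kappa>0$. Full support also gives $\mathrm{KL}(S_c\nu_s\|S_c\nu_{-s})=O(s^2\|v\|^2)$. We now choose the pair and the direction of $v$ according to the class. Note that $S_av=0$ implies $\mathbf 1^\top v=0$.

*Easy games.* For some ordered pair, $\ell_b-\ell_a$ is outside the row space of $S_a$, so we may take $S_av=0$. Every other action has gap $\Omega(s\|v\|)$ under $\nu_s$. After shrinking $v$, condition (ii) holds with $\omega=1$ and $\Lambda=1$.

*Hard games.* For some pair we may take $S_cv=0$ for all $c\in N_{ab}$. The other actions have gaps bounded away from zero. After shrinking $v$, condition (ii) holds with $\omega=2$ and $\Lambda=1$.

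*Exploration-free games.* Shrink $v$ until every one-round divergence is at most $s^2$. Take $n=\min\{T,\lfloor\max\{s_*^{-2},C/s_*\}\rfloor\}$ and $s=n^{-1/2}$. Then $I\le1$, so the testing inequality in Step 1 gives $R\ge\kappa\sqrt n/(8e)$. Step 2 shows that $R^*\ge R$.

*Hopeless games.* For some pair we may take $S_cv=0$ for all $c$. Then $I=0$, and $(s,n)=(1,T)$ gives $R^*\ge\kappa T/8$. ∎

## Appendix E. Deferred Proofs for the Size of the Game

We use the following theorem of Alon and Vu (1997). There is an absolute constant $K$ such that, for every $n$, some invertible matrix in $\{0,1\}^{n\times n}$ has an inverse with an entry of absolute value at least $n^{n/2}K^{-n}$. Replacing the matrix by the identity if necessary, we may assume that this entry has absolute value at least one.

*Proof of Lemma 10.*

**Step 1. From matrices to feedback.** Let $M\in\{0,1\}^{N\times N}$ be invertible, with $1\le N\le r$. Suppose its rows are assigned to the $k$ actions so that each action receives at most $m-1$ rows, with pairwise disjoint supports.

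Take $N+1$ outcomes, the last of which belongs to no row. Each action reports which of its rows contains the outcome, and gives a null symbol if none does. The rows of $M$ together with $\mathbf 1$ span $\mathbb R^{N+1}$, which gives the first property.

Solve $Mv=e_i$ for some row $i$, and append a coordinate so that $\mathbf 1^\top v=0$. Then $S_av=0$ for every action except the owner of row $i$. Name that action $3$. It has $\|S_3v\|_1=2$. After normalization, any $\Lambda_-\le\|v\|_\infty$ is admissible. It remains to make $\|v\|_\infty$ large.

**Step 2. Chaining.** Let $N=\min\{r,(k-1)(m-1)\}$. Split $[N]$ into $J\le m-1$ blocks of sizes $n_1,\dots,n_J$, all equal to $k-1$ except possibly the last, which may be smaller. On diagonal block $j$ place an Alon–Vu matrix $M_j$. Permute its rows and columns so that its large inverse entry is $\mu_j=(M_j^{-1})_{11}$.

For each $j<J$, add a single one in the first row of block $j+1$ and the first column of block $j$. The resulting matrix is block triangular and hence invertible.

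Assign the rows of each block to distinct actions. Some action receives no row of block $j$. Give that action the first row of block $j+1$. The rows of each action then have disjoint supports, as required.

Solve $Mv=e_1$ block by block. The first coordinate of the last block has absolute value $\prod_j|\mu_j|$. Therefore
$$\log\|v\|_\infty\ge\frac12\sum_jn_j\log n_j-O(N)\ge\frac N2\log n_1-O(N),$$
where we used $n_J\log(n_1/n_J)\le n_1$. Since $N\ge r(1-1/k)$ and $n_1\ge\bar k-1\ge\bar k/2$, this is at least $\frac r2\log\bar k-O(r)$.

**Step 3. Few actions.** Let $J=\min\{m-2,\lfloor(r-1)/3\rfloor\}\ge r/k-1$. Use columns $x_0,\dots,x_J$ and $y_j,y_j'$ for $0\le j<J$. Assign rows, described by their supports, as follows:

- action 1 receives the rows $\{x_j,y_j\}$;
- action 2 receives the rows $\{x_j,y'_j\}$;
- action 3 receives $\{x_0\}$ and the rows $\{y_j,y'_j,x_{j+1}\}$.

In the order $x_0,y_0,y_0',x_1,\dots$, this system is unit triangular. Set the row $\{x_0\}$ equal to one and all other rows equal to zero. The solution has $v_{x_j}=2^j$.

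**Step 4. Conclusion.** If $\bar k$ exceeds a large absolute constant, Step 2 gives both estimates for $\Lambda_-$. Otherwise either $k$ is bounded and Step 3 gives them, or $d$ is bounded and $\Lambda_-=1$ suffices. ∎

*Proof of Theorem 9.* (a) Fix neighbors $a,b$. Consider the symbol indicator vectors of the permitted actions, namely $N_{ab}$ in an easy game and all actions in a hard game. Their span contains $\ell_b-\ell_a\in[-1,1]^d$. It has dimension $\rho\le r+1$, because the indicators of each action sum to $\mathbf 1$.

Choose a basis among these vectors, and $\rho$ coordinates on which the basis forms an invertible matrix. This matrix is binary, has at most $\bar k$ ones per column, and has determinant of absolute value at least one. By Cramer's rule and Hadamard's inequality, the entries of its inverse are at most $\bar k^{\,r/2}$ in absolute value. Hence $\Lambda_+=(r+1)\bar k^{\,r/2}$ is admissible.

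(b) Take the feedback matrix and the vector $v$ of Lemma 10. Let $x^+$ and $x^-$ maximize and minimize $v_x$, so that $v_{x^+}-v_{x^-}\ge1$. Set $\ell_1=e_{x^-}$ and $\ell_2=e_{x^+}$. For $c\ge3$, set $\ell_c=\mathbf 1$ in the first game and $\ell_c=(\ell_1+\ell_2)/2$ in the second.

Both games have $\Pi=\{1,2\}$ and are globally observable. The first is non-degenerate and has $N_{12}=\{1,2\}$. It is hard because $S_1v=S_2v=0$. The second has $N_{12}=[k]$, so it is locally observable. It is easy because $S_1v=0$.

Let $\nu_s=(\mathbf 1+sv/64)/d'$. Condition (i) of Lemma 8 holds with $(a,b)=(1,2)$ and $\kappa=1/(128d')$. Only action 3 distinguishes $\nu_s$ from $\nu_{-s}$. Every outcome has probability at least $1/(2d')$, so bounding KL by $\chi^2$ gives
$$\mathrm{KL}(S_3\nu_s\|S_3\nu_{-s})\le2d'\Big(\frac{4s}{64d'\Lambda_-}\Big)^2=\frac{\kappa s^2}{\Lambda_-^2}.$$
In the first game $\Delta_3(\nu_s)\ge1/2\ge\kappa$, so condition (ii) holds with $\omega=2$. In the second game $\Delta_3(\nu_s)\ge\kappa s$, so it holds with $\omega=1$. Lemma 8 with $\Lambda=\Lambda_-$ and $d'\le r+1$ completes the proof. ∎
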